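# Selective Classification Can Remove Noise Exactly on Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstaining on uncertain inputs is meant to make a classifier more reliable, but it can lower accuracy on particular groups. For two classes and symmetric noise, Jones et al. (2021) showed that softmax response helps every group that starts above 50% accuracy exactly when the noise is left-log-concave. In this paper, we study any number of classes and arbitrary additive logit noise.

We first show that softmax response generically fails with three or more classes. For almost every Gaussian noise covariance, it drives accuracy to zero on all labels but one, even if every group starts at 99%. It helps all correctly ranked groups if and only if the classifier has the simplex geometry of neural collapse.

Our main result is that this failure is avoidable. For every noise distribution with exponential moments, we construct a rule whose non-abstained predictions follow *exactly* the softmax of the noiseless logits, on all groups at once and without group identities. We determine the critical temperature at which this becomes impossible. For symmetric noise, the rule yields increasing accuracy on every group that starts above 50%, with no log-concavity assumption. For Gaussian noise, it has a closed form, and its coverage exponent is optimal on every group simultaneously.

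## 1 Introduction

A selective classifier answers when it is confident and defers otherwise. Its users expect that a stricter threshold will give more reliable answers, whichever group an input comes from. Jones et al. (2021) showed that this expectation can fail on groups defined by a label and a spurious attribute. They also identified a safe regime: if a group's margin distribution is symmetric and left-log-concave, and its accuracy without abstention is at least 50%, then abstaining can only help it. This motivated their remedy of training models to be equally accurate across groups.

Their analysis leaves two questions. Does the remedy survive when there are more than two classes? And are the shape conditions a limitation of abstention itself, or only of the usual way of measuring confidence?

We answer both in a model where each group has its own mean logits and all groups share a noise distribution. The first answer is negative. With three or more classes and Gaussian noise, the most confident softmax predictions generically belong to a single class, whatever the true label. Reweighting classes or equalizing their accuracies does not prevent this. Softmax response is safe precisely when all logit differences have the same noise variance, a condition that is vacuous for two classes (Theorem 1).

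The second answer is that the shape conditions belong to softmax response. Given one noisy logit vector $z=\theta+\varepsilon$, one can predict or abstain so that

$$\mathbb P_\theta[\text{predict } j\mid\text{do not abstain}]=\frac{e^{\beta\theta_j}}{\sum_l e^{\beta\theta_l}}\qquad\text{for every }\theta\text{ and }j.$$

The noise may be skewed, multimodal, discrete, or dependent across classes, and it does not appear on the right-hand side. The only restriction is that the inverse temperature $\beta$ lie below the exponential tail rate of the noise, and this restriction is sharp (Theorem 2).

From this identity we build confidence functions that help all groups monotonically (Theorem 3). In the Gaussian case, we show that no comparably accurate rule has a better coverage exponent on even one group (Theorem 4).

## 2 Related work

**Selective classification.** Thresholding the largest posterior probability is optimal for average accuracy (Chow, 1970), and softmax response is its standard plug-in version (Geifman & El-Yaniv, 2017). Liang et al. (2024) and Heng & Soh (2025) study scores based on logit gaps. Rank verification controls the probability of wrongly declaring that an observed winner has the largest mean (Gutmann & Maymin, 1987; Hung & Fithian, 2019). We need the error *conditional on making a declaration*. Our proof of Theorem 1(a) uses an argument in the spirit of Efron (1965). Quint (2014) proves related monotonicity properties for discrete choice with independent noise.

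**Group disparities.** Jones et al. (2021) mitigate disparities with group DRO (Sagawa et al., 2020), although Surana (2026) reports a task on which it combines poorly with abstention. Lee et al. (2021) obtain monotone improvement from the sufficiency criterion, and Casacuberta & Kanade (2025) use multigroup calibration. These calibration guarantees do not cover groups defined by the true label, and Theorem 1 applies even to the Bayes posterior. Narasimhan et al. (2024) show that standard rejectors can be far from optimal for balanced and worst-group error, and derive rejectors for specified groups. Our rule handles a continuum of unspecified groups.

**Exact sampling from noisy scores.** The two-class case of our identity is a form of detailed balance with noisy energies. Ceperley & Dewing (1999) solved this for Gaussian noise, and our variance penalty generalizes theirs. Ball et al. (2003) treat other known error distributions. Our use of simulated noise to cancel an unknown factor is inspired by the exchange algorithm (Murray et al., 2006).

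Dughmi et al. (2017) sample exactly from a softmax of unknown means using a random number of repeated observations, whereas we have one observation. An expression of the form (2) below appears as a Jensen bound on a training loss in Wang et al. (2019). To our knowledge, the identity for many classes with dependent noise, its sharp threshold, and the optimality of its coverage are new.

## 3 Setup

**Data and groups.** A model outputs logits $z\in\mathbb R^K$. A *group* is a pair $(\theta,y)$: its true label is $y$, and its logits are

$$z=\theta+\varepsilon .$$

The noise $\varepsilon$ has mean zero and a known distribution shared by all groups. This holds, for example, for a linear head on features whose group distributions are translates of each other. For $K=2$ and symmetric noise, it gives the translated margins of Jones et al. (2021).

A group is *correctly ranked* if its gap $\gamma=\theta_y-\max_{j\ne y}\theta_j$ is positive. The classifier never observes $\theta$ or $y$.

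**Confidence.** A selective classifier $(\hat y,\hat c)$, possibly randomized, predicts $\hat y$ when $\hat c\ge\tau$ and abstains otherwise. Up to a reparametrization of $\tau$, *softmax response* (SR) is

$$\hat y=\arg\max_j z_j,\qquad \hat c=z_{\hat y}-\log\sum_{i\ne\hat y}e^{z_i}.$$

We write $s^\beta_j(z)=e^{\beta z_j}/\sum_l e^{\beta z_l}$ for the softmax at inverse temperature $\beta$.

**Metrics.** At a fixed threshold, a selective classifier is a *rule* $r$. It predicts $j$ with probability $r_j(z)\ge0$, where $\sum_j r_j(z)\le1$. Like the softmax, rules depend on $z$ only through the differences $z_i-z_j$.

Let $P_j(\theta)=\mathbb E\,r_j(\theta+\varepsilon)$. The group's *coverage* is $C(\theta)=\sum_jP_j(\theta)$, and its *accuracy* is $P_y(\theta)/C(\theta)$. We write $A(\tau)$ for its accuracy at threshold $\tau$.

**Gaussian noise.** In the Gaussian case, we write $\varepsilon_j=w_j\cdot\xi$ with $\xi\sim\mathcal N(0,I_d)$. For a linear head, the $w_j$ are the class weights in whitened coordinates. Set

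$$V_{ij}=\operatorname{Var}(\varepsilon_i-\varepsilon_j)=\|w_i-w_j\|^2 .$$

The noise is *nondegenerate* if $w_1,\dots,w_K$ are affinely independent.

## 4 Evaluating softmax response with many classes

With two classes and Gaussian noise, SR helps every correctly ranked group. We now determine when this remains true. Let $\Delta_j$ be the distance from $w_j$ to the convex hull of the other weights. Proofs are in Appendix A.

**Theorem 1 (Softmax response requires a regular simplex).** *Consider SR under nondegenerate Gaussian noise.*

*(a) If $V_{ij}$ is the same for all $i\neq j$, then $A(\tau)$ is nondecreasing on every correctly ranked group.*

*(b) Otherwise, for every $\eta>0$, some correctly ranked group has full-coverage accuracy at least $1-\eta$ and $A(\tau)\to0$ as $\tau\to\infty$.*

*(c) If $\Delta_y<\max_j\Delta_j$, then $A(\tau)\to0$ on every group with label $y$. For $K\ge3$ and Lebesgue-almost every $(w_1,\dots,w_K)$, this holds for all labels but one.*

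The condition in (a) says that the weights form a regular simplex. When feature noise is isotropic, this is the geometry of neural collapse (Papyan et al., 2020).

Part (c) does not involve the group means. For example, suppose that $x\mid y\sim\mathcal N(\mu_y,I)$ with generic means in dimension at least $K-1$. The Bayes logits have $w_j=\mu_j$ under any class priors, including priors chosen to equalize class accuracies. SR on this perfectly calibrated model still sends accuracy to zero on $K-1$ classes. There is no conflict with Proposition 1 of Jones et al. (2021), because multiclass Gaussian logits need not produce symmetric margins.

## 5 Analysis: Noise distributions and accuracy-coverage curves

We now drop the Gaussian assumption and ask what other rules can achieve. Proofs are in Appendix B.

### 5.1 Arbitrary noise distributions

**Definition 1 (Exact denoising).** A rule *denoises at $\beta$* if $C(\theta)>0$ and $P_j(\theta)/C(\theta)=s_j^\beta(\theta)$ for all $\theta\in\mathbb R^K$ and all $j$.

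Write $\operatorname{osc}(u)=\max_ju_j-\min_ju_j$, and define the tail rate of the noise by

$$\beta^*=\sup\{\beta\ge0:\ \mathbb E\,e^{\beta\operatorname{osc}(\varepsilon)}<\infty\}.$$

For $0<\beta<\beta^*$, let $\varepsilon^1,\dots,\varepsilon^K$ be independent simulated copies of the noise, and put

$$M_{il}=\mathbb E\,e^{\beta(\varepsilon_i-\varepsilon_l)},\qquad B_l=\prod_iM_{il},\qquad Y^i_l=e^{\beta(\varepsilon^i_l-\varepsilon^i_i)} .$$

Our rule is

$$q^\beta_j(z)=\mathbb E\left[\frac{e^{\beta z_j}}{\sum_l B_l\,e^{\beta z_l}\prod_{i\ne j}Y_l^i}\right].\tag{1}$$

The formula for class $j$ uses every simulated copy except the $j$th. The real noise in $z$ takes the place of the missing copy, so every class ends up with the same distortion.

**Theorem 2 (Abstention removes noise exactly).** *Let $K\geq2$, and let $\varepsilon$ have any mean-zero distribution.*

*(a) If $0<\beta<\beta^*$, then $q^\beta$ is a rule that denoises at $\beta$. It satisfies*

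$$\kappa_\beta\, s^\beta_j\le q_j^\beta\le s_j^\beta,\qquad\text{where }\ \kappa_\beta=\Big(\max_l\prod_iM_{il}M_{li}\Big)^{-1}.$$

*Its coverage is at least $\kappa_\beta$ on every group, and tends to $1$ as the gap tends to infinity.*

*(b) If $\beta>\beta^*$, no rule denoises at $\beta$.*

In particular, bounded or sub-Gaussian noise can be removed at every temperature. Since the guarantee holds for each $\theta$, it extends to groups with arbitrary internal variation.

**Corollary 1 (Every subpopulation).** *On any mixture of groups whose gaps are at least $\gamma>0$, the selective error of $q^\beta$ is at most $(K-1)e^{-\beta\gamma}$.*

### 5.2 Symmetric noise distributions

Because $q^\beta\le s^\beta$, the rule can be run by sampling a prediction from the model's softmax and then deciding whether to keep it. This lets us turn it into a confidence function.

**Theorem 3 (Monotonicity without log-concavity).** *Suppose that $\varepsilon$ and $-\varepsilon$ have the same distribution. Fix $0<\beta<\beta^*$, and draw $\hat y$ from $s^\beta(z)$. There is one randomized confidence function $\hat c\ge0$ with the following properties on every group with $A(0)\ge1/2$.*

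*(a) $A(\tau)$ is nondecreasing on $[0,1]$, and $A(1)=s_y^\beta(\theta)$.*

*(b) If $\beta^*=\infty$, then coverage is positive and $A(\tau)$ is nondecreasing on all of $[0,\infty)$. If also $A(0)>1/2$, then $A(\tau)\to1$.*

### 5.3 Discussion

Theorem 3 keeps the symmetry assumption and the 50% criterion of Jones et al. (2021). It allows any number of classes and replaces left-log-concavity, which they proved necessary for SR, with a moment condition.

Sampling $\hat y$ costs little when $\beta$ is large. If the noise differences have densities bounded by $L$, then on every group $\hat y$ differs from the argmax with probability at most $\sum_{i<j}\mathbb E\,e^{-\beta|z_i-z_j|}\le K^2L/\beta$.

Some restriction on the groups is unavoidable. The groups $(\theta,y)$ and $(\theta,y')$ produce identically distributed logits, so their accuracies sum to at most one under any rule.

## 6 Analysis: Comparison to all other rules

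Exactness could in principle require far too much abstention. For Gaussian noise, we show that it costs nothing in the coverage exponent. In this section we replace (1) by the simpler rule

$$\tilde q_j^\beta(z)=\frac{e^{\beta z_j}}{\sum_l e^{\beta z_l+\beta^2V_{jl}/2}}.\tag{2}$$

Proofs are in Appendix C.

**Proposition 1 (Closed form).** *For Gaussian noise with any covariance, $\tilde q^\beta$ denoises at every $\beta>0$. The confidence function in Theorem 3 can be chosen so that its rule at each threshold $\tau\ge1$ is $\tau^{-\log K}\tilde q^{\tau\beta}$.*

The formula is stable under misspecification. If we use nonnegative estimates of the $V_{ij}$ with error at most $\delta$, each $\tilde q_j^\beta$ changes by a factor of at most $e^{\beta^2\delta/2}$. Each group's selective error therefore changes by a factor of at most $e^{\beta^2\delta}$. The same bound covers groups whose covariances differ slightly.

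To compare coverages, we let $\beta$ grow and scale the group means as $\theta=\beta\vartheta$. Define

$$I(\vartheta)=\max_{\lambda}\Big\{\lambda\cdot\vartheta-\max_j\vartheta_j+\frac14\sum_{i,j}\lambda_i\lambda_jV_{ij}\Big\},$$

where $\lambda$ ranges over probability vectors.

**Theorem 4 (Optimal coverage on every group).** *Let the noise be nondegenerate Gaussian, and let $\omega=\mathbb E\max_j\varepsilon_j$.*

*(a) For all $\beta>0$ and all $\vartheta$, the coverage of $\tilde q^\beta$ satisfies*

$$C(\beta\vartheta)\ge K^{-1}e^{-\beta^2I(\vartheta)-\beta\omega}.$$

*(b) Let $r^\beta$ be any family of rules with selective error at most $D_\beta e^{-\beta\gamma}$ on every correctly ranked group of positive coverage, where $\gamma$ is the group's gap and $\log D_\beta=o(\beta^2)$. Then, for every $\vartheta$, their coverages satisfy*

$$\limsup_{\beta\to\infty}\beta^{-2}\log C(\beta\vartheta)\le-I(\vartheta).$$

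Our rule meets the hypothesis of (b) with $D_\beta=K-1$, and the competitors need not denoise exactly. So, at this scale, giving up coverage on some groups cannot buy coverage on others. The polynomial factor in Proposition 1 does not affect the exponent, so a single confidence function attains it.

## 7 Selective classification on the unmodified predictor

The rules above randomize the prediction. If the argmax must be kept, a deterministic confidence function still restores monotonicity under Gaussian noise, although we make no optimality claim for its coverage.

For nondegenerate noise we may take $d=K-1$. Let $x(z)\in\mathbb R^{K-1}$ be the unique solution of $(w_i-w_j)\cdot x=z_i-z_j$ for all $i,j$. Then $\|x(z)\|$ is the Mahalanobis distance from $z$ to a tie among all classes.

**Proposition 2 (Distance from a complete tie is safe).** *Under nondegenerate Gaussian noise, let $\hat y=\arg\max_jz_j$ and $\hat c=\|x(z)\|$. On every correctly ranked group, $A(\tau)$ is nondecreasing and tends to $1$.*

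The proof is in Appendix D. For two classes this score is equivalent to SR.

## 8 Discussion

With more than two classes, equal full-coverage accuracies do not make softmax response safe. A suitable rule can nevertheless remove additive noise from every group exactly. The disparities that remain are those of the noiseless logits, and reducing them is a task for training.

Our results have limits. They assume a shared, known noise distribution, and we have not tested them on real data. The failure in Theorem 1 is asymptotic and may appear only at low coverage. The general bound $\kappa_\beta$ can be exponentially small in $K$, and we do not know the optimal coverage for non-Gaussian noise. It is also open how much can be achieved when the noise distribution differs substantially across groups.

## A Proofs: Softmax response with many classes

In this appendix, $P_j(\tau)$ is the probability that SR predicts $j$ at threshold $\tau$ on a fixed group.

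### A.1 Regular simplices

We use Prékopa's (1973) theorem: integrating a log-concave function over some of its variables leaves a log-concave function.

**Lemma 1 (Stricter thresholds enlarge every gap).** *Let $X\in[0,\infty)^n$ have density proportional to $\exp(b\cdot x-x^\top Qx/2)$, where $Q$ is positive definite with nonpositive off-diagonal entries. Let $T=\sum_ie^{-X_i}$. For $0<t<t'$, each $X_i$ is stochastically larger given $T\le t$ than given $T\le t'$.*

*Proof.* We use induction on $n$, the case $n=1$ being immediate. It suffices to treat $X_1$. Let $T'=\sum_{i\ge2}e^{-X_i}$ and

$$G(x,u)=\mathbb P[T'\le u\mid X_1=x],$$

which is positive exactly when $u>0$. We establish two properties.

First, $G(x,u)$ is log-concave in $u>0$. The constraint $\log\sum_{i\ge2}e^{-x_i}\le v$ is jointly convex in $(x_2,\dots,x_n,v)$. By Prékopa's theorem, $\log G(x,e^v)$ is concave in $v$. It is also nondecreasing, so substituting $v=\log u$ preserves concavity.

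Second, for $0<u<u'$, the ratio $G(x,u)/G(x,u')$ is nondecreasing in $x$. Its logarithmic derivative is

$$\sum_{i\ge2}(-Q_{1i})\Big(\mathbb E[X_i\mid X_1=x,\,T'\le u]-\mathbb E[X_i\mid X_1=x,\,T'\le u']\Big).$$

Given $X_1=x$, the remaining coordinates have a density of the same form. Each term is therefore nonnegative by induction.

The likelihood ratio between the two conditional laws of $X_1$ is proportional to

$$\frac{G(x,\,t-e^{-x})}{G(x,\,t'-e^{-x})}.$$

It is zero while $e^{-x}\ge t$. Beyond that point, increasing $x$ raises both second arguments by the same amount, which cannot decrease the ratio by the first property. It also raises the first argument, which cannot decrease the ratio by the second. A nondecreasing likelihood ratio implies stochastic dominance. ∎

*Proof of Theorem 1(a).* The $V_{ij}$ determine the law of the noise differences. We may therefore assume that $\varepsilon\sim\mathcal N(0,\sigma^2I_K)$.

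Put $X_i=z_y-z_i$ for $i\ne y$. This vector has precision matrix $\sigma^{-2}(I-\mathbf 1\mathbf 1^\top/K)$. The event $\{\hat y=y,\ \hat c\ge\tau\}$ is $\{X\ge0,\ T\le e^{-\tau}\}$, so Lemma 1 applies.

Swapping coordinates $y$ and $j$ of $z$ preserves $\hat c$ and multiplies the density by $e^{-(\theta_y-\theta_j)X_j/\sigma^2}$. Hence

$$\frac{P_j(\tau)}{P_y(\tau)}=\mathbb E\Big[e^{-(\theta_y-\theta_j)X_j/\sigma^2}\,\Big|\,X\ge0,\ T\le e^{-\tau}\Big].$$

Since $\theta_y>\theta_j$, this is nonincreasing in $\tau$. So $A=(1+\sum_{j\ne y}P_j/P_y)^{-1}$ is nondecreasing. ∎

### A.2 All other geometries

Write the point of $\operatorname{conv}\{w_i:i\ne j\}$ nearest to $w_j$ as $\sum_{i\ne j}\lambda_{ji}w_i$. Set

$$n_j=w_j-\sum_{i\neq j}\lambda_{ji}w_i,\qquad m_j(\theta)=\theta_j-\sum_{i\neq j}\lambda_{ji}\theta_i .$$

Then $\|n_j\|=\Delta_j>0$. Optimality of the nearest point gives

$$(w_j-w_i)\cdot n_j\ge\Delta_j^2\quad(i\ne j),\qquad\text{with equality if }\lambda_{ji}>0.\tag{3}$$

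**Lemma 2 (Tail of each predicted class).** *There is a constant $c$, depending only on the weights, such that for every $\theta$ and all sufficiently large $\tau$,*

$$-c\tau\le\log P_j(\tau)+\frac{\tau^2}{2\Delta_j^2}-\frac{\tau\,m_j(\theta)}{\Delta_j^2}\le0 .$$

*Proof.* Predicting $j$ requires $z_j-z_i\ge\tau$ for all $i\ne j$. Averaging with weights $\lambda_{ji}$ gives $n_j\cdot\xi\ge\tau-m_j(\theta)$. The Gaussian tail bound proves the upper inequality.

For the lower inequality, affine independence provides $h$ with $(w_j-w_i)\cdot h=\theta_j-\theta_i$ for all $i$. In particular, $n_j\cdot h=m_j(\theta)$. By (3), there is a ball $U_j$, independent of $\theta$, on which $(w_j-w_i)\cdot u\ge\log K$ for all $i\ne j$.

If $\xi=\tau n_j/\Delta_j^2-h+u$ with $u\in U_j$, then $z_j-z_i\ge\tau+\log K$ for all $i\neq j$, so SR predicts $j$. At such points,

$$-\frac{\|\xi\|^2}2=-\frac{\tau^2}{2\Delta_j^2}+\frac{\tau\,m_j(\theta)}{\Delta_j^2}-\frac{\tau\,n_j\cdot u}{\Delta_j^2}-\frac{\|u-h\|^2}2 .$$

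Integrating over $U_j$ proves the claim with $c=1+\max_j\sup_{u\in U_j}|n_j\cdot u|/\Delta_j^2$. ∎

*Proof of Theorem 1(c).* If $\Delta_j>\Delta_y$, Lemma 2 gives $A(\tau)\le P_y(\tau)/P_j(\tau)\to0$.

It remains to show that $\Delta_i\ne\Delta_j$ almost everywhere when $K\ge3$ and $i\ne j$. Let $S_j=\{k:\lambda_{jk}>0\}$. Then $\Delta_j^2$ is the squared distance from $w_j$ to the affine hull of $\{w_k:k\in S_j\}$. For fixed $S_j$, this is a rational function of the weights. There are finitely many pairs $(S_i,S_j)$, so it suffices to show that the two rational functions differ for each pair that can occur.

- If $S_i\cup\{i\}\ne S_j\cup\{j\}$, one function depends on a weight that the other does not.
- If these sets are equal and have $m+1\ge3$ elements, put $w_j=0$ and take the other $m$ weights orthonormal. The two functions then equal $1/m$ and $1$.
- The remaining case is $S_j=\{i\}$ and $S_i=\{j\}$. For any third index $k$, it requires $(w_k-w_i)\cdot(w_j-w_i)\le0$ and $(w_k-w_j)\cdot(w_i-w_j)\le0$. Adding gives $\|w_i-w_j\|^2\le0$, which is impossible. ∎

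*Proof of Theorem 1(b).* Here $K\ge3$. Scaling a correctly ranked $\theta$ by a large factor brings its full-coverage accuracy arbitrarily close to $1$. By part (c), we may therefore assume that all $\Delta_j$ equal some $\Delta$.

Suppose that some correctly ranked $(\theta,y)$ has $m_j(\theta)>m_y(\theta)$ for some $j$. After scaling, $m_j(\theta)-m_y(\theta)>c\Delta^2$. Lemma 2 then gives $A(\tau)\to0$, as required.

Otherwise, by continuity, $m_y(\theta)\ge m_j(\theta)$ whenever $\theta_y$ is a largest coordinate. We show that the simplex must then be regular.

Take distinct $y,j,k$ and $\theta=-e_k$. Both $\theta_y$ and $\theta_j$ are largest, so $\lambda_{yk}=m_y(\theta)=m_j(\theta)=\lambda_{jk}$. Thus $\lambda_{jk}$ depends only on $k$. Since $\sum_{k\ne j}\lambda_{jk}=1$ for every $j$, all these coefficients equal $1/(K-1)$.

Translate the weights so that they sum to zero. Then $n_j=Kw_j/(K-1)$, and equality in (3) gives $(w_j-w_i)\cdot w_j=(K-1)\Delta^2/K$. Adding the same identity with $i$ and $j$ exchanged yields $V_{ij}=2(K-1)\Delta^2/K$ for all $i\ne j$. This contradicts the hypothesis of (b). ∎

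## B Proofs: Noise distributions and accuracy-coverage curves

### B.1 Exact denoising

**Lemma 3 (Validity).** *For $0<\beta<\beta^*$, we have $\kappa_\beta s_j^\beta\le q_j^\beta\le s_j^\beta$.*

*Proof.* All $M_{il}$ are finite. They are at least $1$ by Jensen's inequality, since the noise has mean zero. Note that $\mathbb E[1/Y_l^i]=M_{il}$ and $\mathbb E\,Y^i_l=M_{li}$.

The function $H(x)=(\sum_l1/x_l)^{-1}$ is concave on $(0,\infty)^K$, because it is the minimum of $\sum_l\lambda_l^2x_l$ over probability vectors $\lambda$. We have $q_j^\beta(z)=\mathbb E\,H(X)$, where

$$X_l=\frac{e^{\beta(z_j-z_l)}}{B_l\prod_{i\ne j}Y^i_l}.$$

By independence, $\mathbb EX_l=e^{\beta(z_j-z_l)}/M_{jl}$. Hence

$$q_j^\beta(z)\le H(\mathbb EX)=\frac{e^{\beta z_j}}{\sum_lM_{jl}e^{\beta z_l}}\le s_j^\beta(z).$$

For the lower bound, convexity of $u\mapsto1/u$ gives

$$q_j^\beta(z)\ge\frac{e^{\beta z_j}}{\sum_lB_l\,e^{\beta z_l}\prod_{i\ne j}M_{li}}\ge\kappa_\beta\,s^\beta_j(z).\qquad∎$$

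*Proof of Theorem 2(a).* By Lemma 3, $q^\beta$ is a rule with coverage at least $\kappa_\beta$.

The definition of $q_j^\beta$ does not use $\varepsilon^j$, so we may compute $P_j(\theta)$ by substituting $z=\theta+\varepsilon^j$. Then $e^{\beta(z_l-z_j)}=e^{\beta(\theta_l-\theta_j)}Y_l^j$, and

$$P_j(\theta)=e^{\beta\theta_j}\;\mathbb E\Big[\Big(\sum_lB_l\,e^{\beta\theta_l}\prod_{i=1}^KY_l^i\Big)^{-1}\Big].$$

The expectation does not depend on $j$, so the rule denoises. Summing over $j$ gives

$$C(\theta)=\mathbb E\Big[\Big(\sum_ls^\beta_l(\theta)\,B_l\prod_iY^i_l\Big)^{-1}\Big].$$

As the gap tends to infinity, $s^\beta(\theta)\to e_y$. Fatou's lemma then gives $\liminf C(\theta)\ge B_y^{-1}\prod_iM_{iy}=1$. ∎

*Proof of Theorem 2(b).* Project all vectors onto the hyperplane where coordinates sum to zero, and integrate with respect to its Lebesgue measure. On this hyperplane, $\operatorname{osc}$ is a norm.

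Suppose that $r$ denoises at $\beta$, and fix $i$. Since $P_i>0$ everywhere, Tonelli's theorem gives $\int r_i=\int P_i>0$. Choose $\rho$ such that

$$a=\int_{\operatorname{osc}(z)\le\rho}r_i(z)\,dz>0 .$$

For integers $n\ge0$, define

$$\Theta_n=\{\theta:\ \operatorname{osc}(\theta)\le n+1+\rho,\ \ \max_l\theta_l-\theta_i\ge n-\rho\}.$$

Let $E_n$ be the event that $\varepsilon_i=\max_l\varepsilon_l$ and $n\le\operatorname{osc}(\varepsilon)<n+1$. On $E_n$, every $z$ with $\operatorname{osc}(z)\le\rho$ satisfies $z-\varepsilon\in\Theta_n$. On $\Theta_n$, we have $P_i(\theta)\le s_i^\beta(\theta)\le e^{-\beta(n-\rho)}$. Therefore

$$a\,\mathbb P(E_n)\le\mathbb E\int r_i(z)\,\mathbf 1\{z-\varepsilon\in\Theta_n\}\,dz=\int_{\Theta_n}P_i(\theta)\,d\theta=O\big((n+1)^{K-1}e^{-\beta n}\big).$$

Summing over $i$ and $n$ shows that $\mathbb E\,e^{\beta'\operatorname{osc}(\varepsilon)}<\infty$ for every $\beta'<\beta$. Thus $\beta\le\beta^*$. ∎

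*Proof of Corollary 1.* For each component, the probability of a wrong prediction is $(1-s^\beta_y(\theta))C(\theta)\le(K-1)e^{-\beta\gamma}C(\theta)$. Average this inequality over the mixture. ∎

### B.2 Monotonicity

**Lemma 4 (Symmetric noise cannot help above 50%).** *If $\varepsilon$ is symmetric and $\mathbb E\,s_y^\beta(\theta+\varepsilon)\ge1/2$, then $s^\beta_y(\theta)\ge\mathbb E\,s_y^\beta(\theta+\varepsilon)$.*

*Proof.* Let $\psi(u)=1/(1+e^{-u})$ and $S(z)=\log\sum_{l\ne y}e^{\beta(z_l-z_y)}$, so that $1-s_y^\beta=\psi\circ S$. Put $a=S(\theta)$ and $X=\nabla S(\theta)\cdot\varepsilon$. Convexity gives $S(\theta+\varepsilon)\ge a+X$. Averaging over the sign of the symmetric variable $X$,

$$1-\mathbb E\,s_y^\beta(\theta+\varepsilon)\ge\mathbb E\,\psi(a+X)=\frac12+\frac12\,\mathbb E\frac{\sinh a}{\cosh a+\cosh X}.$$

The hypothesis forces $a\le0$. The right-hand side is then at least its value at $X=0$, which is $\psi(a)=1-s_y^\beta(\theta)$. ∎

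*Proof of Theorem 3.* We construct rules $r^\tau$ that are pointwise nonincreasing in $\tau$. Set $r^0=s^\beta$ and $r^1=q^\beta$.

If $\beta^*=\infty$, also set $r^n=c_nq^{n\beta}$ for integers $n\ge2$, where $c_1=1$ and $c_{n+1}=c_n\kappa_{n\beta}/K$. Lemma 3 gives

$$q_j^{(n+1)\beta}(z)\le s_j^{(n+1)\beta}(z)\le e^{-n\beta(\max_lz_l-z_j)}\le Ks_j^{n\beta}(z)\le\frac K{\kappa_{n\beta}}\,q_j^{n\beta}(z),$$

so $r^{n+1}\le r^n$. Interpolate linearly between consecutive integers.

With $U$ an independent uniform variable on $[0,1]$, define

$$\hat c=\sup\{\tau:\ U\le r^\tau_{\hat y}(z)/s^\beta_{\hat y}(z)\}.$$

Because $r^\tau$ is continuous and nonincreasing in $\tau$, the rule of $(\hat y,\hat c)$ at threshold $\tau$ is $r^\tau$.

Between consecutive integers, $A(\tau)$ is a ratio of affine functions with positive denominator, so it is monotone there. It suffices to compare its values at integers. Theorem 2 gives $A(n)=s_y^{n\beta}(\theta)$ for $n\ge1$, and Lemma 4 gives $A(1)\ge A(0)\ge1/2$. In particular, $\theta_y$ is a largest coordinate, so

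$$A(n)=\Big(\sum_le^{-n\beta(\theta_y-\theta_l)}\Big)^{-1}$$

is nondecreasing. If $A(0)>1/2$, then $\theta_y$ is the unique largest coordinate, and $A(n)\to1$. ∎

## C Proofs: Comparison to all other rules

### C.1 The Gaussian rule

*Proof of Proposition 1.* Since $V_{jl}\ge0$, we have $\tilde q^\beta\le s^\beta$. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. Using $\phi(\xi)/\phi(\xi+v)=e^{v\cdot\xi+\|v\|^2/2}$,

$$P_j(\theta)=e^{\beta\theta_j}\int\Big(\sum_l\frac{e^{\beta\theta_l}}{\phi(\xi+\beta w_l-\beta w_j)}\Big)^{-1}d\xi .$$

Translating $\xi$ replaces $w_j$ in the integral by any vector $v$. Thus, for every $v$,

$$P_j(\theta)=e^{\beta\theta_j}\;\mathbb E\Big[\Big(\sum_le^{\beta\theta_l+\beta(w_l-v)\cdot\xi+\beta^2\|w_l-v\|^2/2}\Big)^{-1}\Big].\tag{4}$$

The expectation does not depend on $j$, so the rule denoises.

For the second claim, fix $z$, $j$ and $b>0$. The numbers $\pi_l=\tilde q_j^b(z)\,e^{b(z_l-z_j)+b^2V_{jl}/2}$ sum to one, and $\log\pi_l\le b(z_l-z_j)+b^2V_{jl}$. Hence

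$$b\,\partial_b\log\tilde q^b_j=-\sum_l\pi_l\big(b(z_l-z_j)+b^2V_{jl}\big)\le-\sum_l\pi_l\log\pi_l\le\log K .$$

So $r^\tau=\tau^{-\log K}\tilde q^{\tau\beta}$ is nonincreasing for $\tau\ge1$, and its accuracy is $s_y^{\tau\beta}(\theta)$. Interpolate linearly from $s^\beta$ to $\tilde q^\beta$ on $[0,1]$, and conclude as in the proof of Theorem 3. ∎

### C.2 Optimal coverage

For a probability vector $\lambda$, write $\bar w=\sum_l\lambda_lw_l$. We use the identity

$$\min_v\sum_l\lambda_l\|w_l-v\|^2=\sum_l\lambda_l\|w_l-\bar w\|^2=\frac12\sum_{i,j}\lambda_i\lambda_jV_{ij}.\tag{5}$$

*Proof of Theorem 4(a).* By (5) and the minimax theorem, some $v$ in the convex hull of the weights satisfies

$$\max_l\big(\vartheta_l+\tfrac12\|w_l-v\|^2\big)=I(\vartheta)+\max_l\vartheta_l .$$

Apply (4) with this $v$, with $\theta=\beta\vartheta$, and with $j$ maximizing $\vartheta_j$. Jensen's inequality gives

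$$C(\beta\vartheta)\ge P_j(\beta\vartheta)\ge K^{-1}e^{-\beta^2I(\vartheta)}\,\mathbb E\,e^{-\beta\max_l(w_l-v)\cdot\xi}\ge K^{-1}e^{-\beta^2I(\vartheta)-\beta\omega}.\qquad∎$$

*Proof of Theorem 4(b).* Fix $\vartheta$. For $h\in\mathbb R^d$, let $\ell_j(h)=\vartheta_j+w_j\cdot h$, and define

$$f_j^\beta(h)=\tfrac12\|h\|^2+\beta^{-2}\log P_j(\beta\ell(h))=\beta^{-2}\log\mathbb E\big[r^\beta_j(\beta\vartheta+\varepsilon)\,e^{\beta h\cdot\xi}\big].$$

Each $f^\beta_j$ is convex or identically $-\infty$, and it is at most $\|h\|^2/2$.

*Step 1: Passing to a limit.* Take a sequence $\beta\to\infty$ attaining the limit superior, along which each $f_j^\beta(0)$ converges in $[-\infty,0]$.

If this limit is $-\infty$, then $f^\beta_j(h)\le\frac12f_j^\beta(0)+\|h\|^2\to-\infty$ for every $h$. We then set $f_j=-\infty$.

Otherwise $f_j^\beta(h)\ge2f^\beta_j(0)-\|h\|^2/2$, so the functions are locally uniformly bounded. Being convex, they are locally equi-Lipschitz, and a subsequence converges to a finite convex function $f_j$.

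Let $F=\max_jf_j$. Then

$$\beta^{-2}\log C(\beta\ell(h))\to F(h)-\tfrac12\|h\|^2 .$$

We must show that $F(0)\le-I(\vartheta)$, and may assume that $F$ is finite.

*Step 2: The function $G=F-\max_j\ell_j$ is convex.* Suppose that $\ell_j(h)$ is the unique largest coordinate, with gap $\gamma(h)$. The accuracy hypothesis gives

$$f_i(h)\le F(h)-\gamma(h)\qquad(i\ne j).\tag{6}$$

So $F=f_j$ at such points, and $G=f_j-\ell_j$ is convex near them.

Next consider a point where exactly two coordinates $i,j$ are largest. Nearby, $\gamma=|\ell_i-\ell_j|$, and both signs of $\ell_i-\ell_j$ occur. Where $\ell_j>\ell_i$, inequality (6) reads $f_i-\ell_i\le f_j-\ell_j=G$, and symmetrically on the other side. By continuity,

$$G=\max(f_i-\ell_i,\ f_j-\ell_j)$$

on a neighborhood of the point, so $G$ is convex there too.

By nondegeneracy, points with three tied coordinates lie in finitely many affine subspaces of codimension two. Segments avoiding these subspaces are dense among all segments, and $G$ is convex along each of them. Since $G$ is continuous, it is convex everywhere.

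*Step 3: Averaging.* For any probability vector $\lambda$, put $h_l=w_l-\bar w$, so that $\sum_l\lambda_lh_l=0$. Since $G(h)\le\|h\|^2/2-\ell_l(h)$ for every $l$,

$$G(0)\le\sum_l\lambda_lG(h_l)\le-\lambda\cdot\vartheta-\frac12\sum_l\lambda_l\|w_l-\bar w\|^2 .$$

Add $\max_j\vartheta_j$, apply (5), and optimize over $\lambda$. This gives $F(0)\le-I(\vartheta)$. ∎

## D Proofs: The unmodified predictor

*Proof of Proposition 2.* On a correctly ranked group, $x(z)\sim\mathcal N(h,I)$, where $h$ lies in the open convex cone

$$\mathcal K=\{x:(w_y-w_j)\cdot x>0\text{ for all }j\ne y\}.$$

Up to null sets, the prediction is correct exactly when $x\in\mathcal K$. It suffices to show that $p(\rho)=\mathbb P[x\in\mathcal K\mid\|x\|=\rho]$ is nondecreasing and tends to $1$, because $A(\tau)=\mathbb E[p(\|x\|)\mid\|x\|\ge\tau]$.

For $K=2$, we have $p(\rho)=1/(1+e^{-2\rho|h|})$. For $K\ge3$, write

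$$\frac{x}{\|x\|}=\frac{h}{\|h\|}\cos\alpha+v\sin\alpha,$$

where $\alpha\in(0,\pi)$ and $v$ is a unit vector orthogonal to $h$.

Given $\|x\|=\rho$, the vector $v$ is uniform and independent of $\alpha$, and $\alpha$ has density proportional to $e^{\rho\|h\|\cos\alpha}\sin^{K-3}\alpha$. As $\rho$ grows, this law decreases in the likelihood ratio order and concentrates at $0$.

For each $v$, the angles that give a point of $\mathcal K$ form a nonempty interval starting at $0$, because $\mathcal K$ is an open convex cone containing $h$. The probability of this interval is nondecreasing in $\rho$ and tends to $1$. Averaging over $v$ completes the proof. ∎
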